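# The best attainable order of smoothers built from finite degree U-statistics: applications to partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao and Martins-Filho (2013) use the H-decomposition to bound the average squared error of a Nadaraya–Watson smoother applied to a noiseless function. This bound is what confines Li's (1996) root-$n$ result for nonnegative kernels to five regressors. We determine how far it can be lowered by leave-one-out smoothers that are ratios of U-statistics of degree $k$ with arbitrary sample size dependent kernels. For Hölder smoothness $s>1$, $q$ regressors and $1\le k\le q-2$, the best order is
$$n^{-2s(1-r^k)/q},\qquad r=\frac{2s-2}{q+2s-2}.$$
The lower bound requires only a bounded design density on the unit cube. The order is attained when the density is also bounded below and $(s-1)$-Hölder. Under two mild conditions on trimming and weights, we deduce that no nonnegative kernel extends Li's result to six regressors. Under the same conditions, we show that the dimension restriction for Robinson's estimator with a smoother of degree $k$ is exactly $q<4s(1-r^k)$, provided $k\le q-2$ or $4s$ is an integer.

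**Keywords and phrases:** U-statistics, lower bounds, kernel smoothing, partially linear model.

**JEL Classifications:** C13, C14. **AMS-MS Classification:** 62G05, 62G08, 62G20.

## 1 Introduction

A semiparametric estimator converges at the parametric rate only if its nonparametric component is removed accurately enough. Consider the partially linear model
$$y_i=x_i\beta+g(Z_i)+\epsilon_i,\qquad x_i=\xi(Z_i)+v_i,\qquad i=1,\dots,n,\tag{1}$$
with $Z_i\in\mathbb R^q$. Robinson (1988) estimates $\beta$ by regressing $y_i-\hat y_i$ on $x_i-\hat x_i$, where hats denote kernel smoothing on $Z$. The bias of this estimator is governed by
$$S_n(g)=\frac1n\sum_{i=1}^n(\hat g_i-g(Z_i))^2,$$
where $\hat g_i$ is the smoother applied to the noiseless values $g(Z_j)$.

Li (1996) bounds this quantity. Yao and Martins-Filho (2013, section 3.1) recover his bound from their theorem on U-statistics with $n$-dependent kernels. For a kernel of order $s$, bandwidth $a$ and a fixed trimming level, it reads
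$$S_n(g)=O_p\left(n^{-1}a^{2-q}+a^{2s}\right).\tag{2}$$
The best bandwidth gives $n^{-2s/(q+2s-2)}$. A nonnegative kernel has order at most two, and $n^{-4/(q+2)}=o(n^{-1/2})$ exactly when $q\le5$. This is the origin of Li's restriction on the dimension.

For a fixed kernel, a direct calculation shows that both terms in (2) are generally present. That calculation says nothing about kernels that are singular, change shape with $n$ or with the location, or are tuned to the design density. Nor does it tell us what is gained when a kernel takes several design points as arguments.

Much is known when the smoother is unrestricted. The optimal squared error for noiseless data at random points is of order $n^{-2s/q}$ (Kohler and Krzyżak (2013), Krieg et al. (2022)). Series estimators of $\beta$ are root-$n$ consistent when $q<4s$ (Donald and Newey (1994); see also Newey and Robins (2018)). Linton (1995) gives second order expansions in model (1).

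Between kernel smoothers and unrestricted ones, the results we know of are upper bounds. Robins et al. (2008) reduce bias with higher degree U-statistics that combine several resolutions. Closest to our construction is Wasilkowski and Woźniakowski (2007), who approximate a function by $k$ successive Monte Carlo corrections drawn from known densities. Their exponent approaches the optimal one geometrically in $k$. Our upper bound adapts their idea to a self-normalized smoother with an unknown design density.

The main contribution of this paper is the matching lower bound. It holds in probability for ratios of U-statistics of degree $k\le q-2$, without moment, sign, support or smoothness conditions on the kernels. We are not aware of an earlier bound of this generality, even for $k=1$.

Section 2 states the result, section 3 applies it to model (1), and section 4 concludes. Proofs are in the Appendix.

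## 2 The order of magnitude of finite degree smoothers

Let $Z_1,\dots,Z_n$ be IID with density $f$ on $Q=[0,1]^q$. For $s>0$ put $\ell=\lceil s\rceil-1$. Let $H(s)$ be the set of functions on $Q$ whose partial derivatives of order at most $\ell$ are bounded by one, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant one.

A *smoother of degree $k$* has the form $\hat g_i=\sum_{j\ne i}w_{ij}g(Z_j)$, where
$$w_{ij}=\frac{W_{ij}}{D_i},\qquad D_i=\sum_{j\ne i}W_{ij},\qquad W_{ij}=\sum_{\substack{S\ni j,\ i\notin S\\ |S|\le k}}\kappa_{n,i,j,S}\big(Z_i,(Z_l)_{l\in S}\big).\tag{3}$$
The kernels $\kappa_{n,i,j,S}$ are arbitrary real measurable functions and may depend on $f$. Given $Z_i$, the numerator and denominator of $\hat g_i$ are U-statistics of degree $k$, with kernels that may also depend on the indices. V-statistics and sample splitting are therefore covered.

Nadaraya–Watson smoothers have degree one. By Cramer's rule, the local linear smoother (Fan (1992)) has degree $q+1$. Degree $n-1$ allows any design dependent weights that sum to one. We call a smoother *nonnegative* if all $w_{ij}\ge0$.

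Write $e_i(g)=\hat g_i-g(Z_i)$. If $D_i=0$ the fit is undefined, and we set $|e_i(g)|=\infty$. For $s>1$ define
$$r=\frac{2s-2}{q+2s-2},\qquad a_m=n^{-(1-r^m)/q}\quad(m=0,1,2,\dots),\qquad a_\infty=n^{-1/q}.$$
Then $a_0=1$ and, for $m\geq1$,
$$na_m^q=n^{r^m}=(a_{m-1}/a_m)^{2s-2}.\tag{4}$$

**Theorem 1.** *Let $s>1$ and $f\le L$.*

*(a) Let $1\le k\le q-2$. There are $c>0$ and $n_0$, depending only on $q,s,k,L$, with the following property. For $n\ge n_0$, every smoother of degree $k$ and every Borel set $E\subset Q$, some $g\in H(s)$ satisfies*
$$\frac1n\sum_{i=1}^nP\big(Z_i\in E,\ |e_i(g)|\ge c\,a_k^s\big)\ge c\,P(Z_1\in E).\tag{5}$$
*In particular, for $E=Q$ this $g$ satisfies $P\big(S_n(g)\ge c^3a_k^{2s}/2\big)\ge c/2$.*

*(b) For every $q$ and smoothers of arbitrary degree, the conclusion of (a) holds with $a_\infty$ in place of $a_k$.*

*(c) For nonnegative smoothers, the conclusions of (a) and (b) hold with $s=2$ and with $g$ one of the $q+1$ polynomials $z_1,\dots,z_q,|z|^2$.*

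*(d) Suppose also that $f\ge1/L$ on $Q$ and $f/L\in H(s-1)$. For every $q\ge1$ and $k\ge1$, the smoother (7) below has degree $k$ and satisfies*
$$\sup_{g\in H(s)}S_n(g)=O_p(a_k^{2s}).$$

Parts (a) and (d) identify the best order for $k\le q-2$. Since $a_1^{2s}=n^{-2s/(q+2s-2)}$, no choice of kernel improves on the optimized bound (2) when $q\ge3$. Each additional degree, up to $q-2$, multiplies the gap to the unrestricted exponent $2s/q$ by exactly $r$.

Part (b) is the standard bound for noiseless data and is included for use in section 3. Part (c) follows from (a) and (b) by the classical argument of Korovkin (1960).

Some restriction on $k$ is needed in (a). For $s\le2$, under the conditions of (d), local linear smoothing has degree $q+1$ and attains $n^{-2s/q}$ up to a logarithmic factor. We do not determine the exact order for $k\ge q-1$.

We now define the smoother in (d). Fix $i$ and write $z=Z_i$. Let $\sigma$ be the diagonal matrix whose $l$th entry is $1$ if $z_l\le1/2$ and $-1$ otherwise. Put $U_j=\sigma(Z_j-z)$ and $G(x)=g(z+\sigma x)$. The reflection keeps all windows inside $Q$ once $a_1\le1/2$.

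Let $K(y,u)$ be the reproducing kernel, in $L^2(Q)$, of the polynomials of degree at most $2s$. Set $K(y,u)=0$ for $u\notin Q$, and put $K_m(x,u)=a_m^{-q}K(x/a_m,u/a_m)$. For $x\in a_mQ$ define
$$(T_mG)(x)=\frac1{n-1}\sum_{j\ne i}\Big\{K_m(x,U_j)\big(G(x)-G(U_j)\big)+K_m(0,U_j)G(U_j)\Big\}.\tag{6}$$
With $\hat f_m=(n-1)^{-1}\sum_{j\ne i}K_m(0,U_j)$, the smoother is
$$\hat g_i=\frac{(n-1)^{-1}\sum_{j\ne i}K_k(0,U_j)\,(T_{k-1}\cdots T_1G)(U_j)}{\hat f_1\cdots\hat f_k}.\tag{7}$$
It uses $g$ only at the design points $Z_j$, $j\ne i$, and does not require knowledge of $f$. Each operator $T_m/\hat f_m$ preserves the value $G(0)$ and flattens $G$ near zero. The last step is a Nadaraya–Watson average of the flattened function.

The lower bound reads the H-decomposition in the direction opposite to that of Yao and Martins-Filho. Weight placed near $Z_i$ creates a first order component in the error. Cancelling it requires second order weights, which create a second order component, and so on. At order $k$ nothing is left to cancel with.

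## 3 Applications: root-$n$ estimation of partially linear models

We take $x_i$ in (1) to be scalar. Given a smoother and weights $\tau_i\in[0,1]$ that depend only on $Z_1,\dots,Z_n$, with $\tau_i=0$ when $D_i=0$, Robinson's estimator is
$$\hat\beta=\frac{\sum_i\tau_i(x_i-\hat x_i)(y_i-\hat y_i)}{\sum_i\tau_i(x_i-\hat x_i)^2}.\tag{8}$$
We call a sequence of such estimators *regular* if it satisfies two conditions.

**R1.** There are $\tau>0$ and a Borel set $E$ with $P(Z_1\in E)>0$ such that $n^{-1}\sum_iP(Z_i\in E,\ \tau_i<\tau)\to0$.

**R2.** $\sum_i\tau_i\sum_jw_{ij}^2=O_p(n)$.

R1 allows the vanishing trimming of Robinson and Li, as well as trimming to a fixed set. R2 says that the smoother has bounded variance on average. It always holds for nonnegative smoothers.

In the negative results, *Gaussian errors* means that all $\epsilon_i$ and $v_i$ are independent $N(0,1)$ variables, independent of the design.

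### 3.1 Previous literature

For $q\le5$ and a nonnegative second order kernel, Li (1996) obtains a normal limit for $\sqrt n(\hat\beta-\beta)$ that does not depend on $g$. The next result shows that five cannot be increased, even for polynomial $g$ and $\xi$ and a known design density.

**Theorem 2.** *Let $f$ be bounded and the errors Gaussian. Let $\hat\beta$ be regular and based on nonnegative smoothers.*

*(a) Suppose that the smoothers have degree one and $q\ge6$. There is $p\in\{z_1,\dots,z_q,|z|^2\}$ such that, with $\xi=p$, the laws of $\sqrt n(\hat\beta-\beta)$ under $g=0$ and $g=p$ do not converge to a common limit. Moreover, with $\xi=g=p$ and some $c>0$,*
$$\limsup_{n\to\infty}P\big(\hat\beta-\beta\ge c\,n^{-4/(q+2)}\big)>0.$$
*Hence $\hat\beta$ is not root-$n$ consistent if $q\ge7$.*

*(b) For smoothers of arbitrary degree and $q\ge8$, the first two conclusions of (a) hold with $n^{-4/q}$ in place of $n^{-4/(q+2)}$. Root-$n$ consistency fails if $q\ge9$.*

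### 3.2 A new estimator and the exact restriction on the dimension

With signed weights, the relevant condition is $\sqrt n\,a_k^{2s}\to0$, that is,
$$q<4s(1-r^k).\tag{9}$$

**Theorem 3.** *Let $s>1$ and $k\ge1$.*

*(a) Let $f$ be as in Theorem 1(d). Let $(Z_i,v_i,\epsilon_i)$ be IID with $E(v|Z)=0$, $E(\epsilon|Z,v)=0$, $E(v^2|Z)\le L$, $E(\epsilon^2|Z,v)\le L$ and $Ev^2>0$. Suppose that (9) holds. Then the estimator (8) with smoother (7) and $\tau_i=1\{D_i\ne0\}$ is regular, and along all sequences $\xi_n,g_n\in H(s)$,*
$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}N\left(0,\frac{E(v^2\epsilon^2)}{(Ev^2)^2}\right).$$

*(b) Let $f$ be bounded and the errors Gaussian. Suppose that (9) fails, and that either $k\le q-2$ or $4s$ is an integer. For every regular estimator based on smoothers of degree $k$ there are $g_n\in H(s)$ such that, with $\xi=g_n$, the laws of $\sqrt n(\hat\beta-\beta)$ under $g=0$ and $g=g_n$ do not converge to a common limit.*

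For integer $s\geq2$ this settles every degree. The largest admissible dimensions are as follows.

| $s$ | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| 2 | 5 | 7 | 7 | 7 |
| 3 | 7 | 11 | 11 | 11 |
| 4 | 9 | 14 | 15 | 15 |
| 6 | 13 | 21 | 23 | 23 |
| 10 | 21 | 35 | 38 | 39 |

These limits apply to estimators of the form (8), in which one smoother is applied to both $x$ and $y$. They are not information bounds for model (1).

## 4 Summary and conclusion

For $k\le q-2$ and a design density that is bounded below and $(s-1)$-Hölder, the best order of a smoother of degree $k$ is $n^{-2s(1-r^k)/q}$. In this range, improving on the bound of Li and of Yao and Martins-Filho requires a higher degree, since no change of kernel suffices. For regular estimators, five is the largest dimension that a nonnegative kernel can handle. With two derivatives, a signed smoother of degree two reaches seven.

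## Appendix

Throughout, $t=s-1$ and $n$ is large. The letters $c$ and $C$ denote positive constants that do not depend on $n$. In the proof of Theorem 1 they do not depend on the smoother, on $i$ or on $z$ either.

We use Bonami's (1970) inequality (see O'Donnell (2014, chapter 9)): a polynomial $R$ of degree at most $d$ in independent fair signs satisfies $ER^4\le9^d(ER^2)^2$. By the Paley–Zygmund inequality,
$$P\big(|R|\ge\tfrac12(ER^2)^{1/2}\big)\ge\tfrac9{16}\,9^{-d}.\tag{10}$$
Applying (10) conditionally, to avoid moment assumptions, is a familiar device for U-statistics; see Latała and Zinn (2000).

**Test functions.** Fix a smooth $\chi:\mathbb R^q\to[0,1]$ that equals one on $[-1,1]^q$ and vanishes outside $[-2,2]^q$. For $0<b\le1$, $\gamma\in b\mathbb Z^q\cap[-1,2]^q$ and $l=1,\dots,q$, put
$$\psi_{b,\gamma,0}(x)=b^s\chi\Big(\frac{x-\gamma}b\Big),\qquad \psi_{b,\gamma,l}(x)=b^{t}(x_l-\gamma_l)\chi\Big(\frac{x-\gamma}b\Big).$$
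Choose $\eta$ with $L(6\eta)^q=1/4$, and let $b_m=\eta a_m$. Let $\Psi$ be the finite family of all these functions with $b\in\{b_0,\dots,b_k\}$.

At each scale $b$ the supports have bounded overlap. Hence any signed sum of the functions at that scale has derivatives of order $j\le\lceil s\rceil$ bounded by $Cb^{s-j}$. Also $\min(b^{s-\ell},b^{s-\ell-1}\delta)\le\delta^{s-\ell}$ for $\delta>0$. Consequently, for some $c_1>0$,
$$c_1\sum_{\psi\in\Psi}\pm\psi\in H(s)\quad\text{for all choices of signs.}\tag{11}$$

**Lemma 1.** *Under the conditions of Theorem 1(a), for every $i$ and $z\in Q$,*
$$P\Big(\max_{\psi\in\Psi}|e_i(\psi)|\ge c\,a_k^s\ \Big|\ Z_i=z\Big)\ge c.$$

**The proof of Lemma 1:** Fix $Z_i=z$ and drop the subscript $i$. All indices below differ from $i$.

For $0\le m\le k$ choose $\gamma_m\in b_m\mathbb Z^q$ with $|z-\gamma_m|_\infty\le b_m/2$, and put $\chi_m(x)=\chi((x-\gamma_m)/b_m)$. This function equals one when $|x-z|_\infty\le b_m/2$ and vanishes when $|x-z|_\infty\ge3b_m$. Since $b_m/b_{m-1}\to0$,
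$$\chi_{m-1}=1\text{ on the support of }\chi_m,\qquad 1\le m\le k.\tag{12}$$

*Step 1: a representation of the sample.* Let $O=\{x:|x-z|_\infty\le3b_0\}$, so that $P(Z_j\in O)\le1/4$. Define the densities
$$f^-=\frac{f1_{O^c}}{P(Z_j\notin O)},\qquad f^+=4f-3f^-,$$
and note that $0\le f^+\le4L$. Take $Z_j^\pm\sim f^\pm$ and Bernoulli$(1/2)$ variables $I_j',I_j''$, all independent, and put $I_j=I_j'I_j''$. We may assume that $Z_j=Z_j^+$ if $I_j=1$ and $Z_j=Z_j^-$ otherwise.

Condition on all $Z_j^\pm$, and let $\|\cdot\|$ denote the $L^2$ norm over the Bernoulli variables. Define
$$A(\psi)=\sum_jW_j\psi(Z_j),\qquad R(\psi)=A(\psi)-\psi(z)D.$$
By (3), $D$, $A(\psi)$ and $R(\psi)$ are multilinear polynomials of degree at most $k$ in the $I_j$. Their conditional norms are finite whatever the kernels are. If $D\ne0$, then $e(\psi)=R(\psi)/D$.

Put $B=A(\chi_k)$. Let $V_m\in\mathbb R^q$ be $A$ applied coordinatewise to $x\mapsto\chi_m(x)(x-z)$. Then
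$$b_k^s(B-D)=R(\psi_{b_k,\gamma_k,0}),\qquad b_m^tV_{m,l}=R(\psi_{b_m,\gamma_m,l})-\frac{z_l-\gamma_{m,l}}{b_m}R(\psi_{b_m,\gamma_m,0}).$$
With $R_*=\max_{\psi\in\Psi}\|R(\psi)\|$, it follows that
$$\|B-D\|\le Ca_k^{-s}R_*,\qquad\|V_m\|\le Ca_m^{-t}R_*.\tag{13}$$

Expand $B$ in the orthogonal products $\prod_{j\in T}(I_j-1/4)$, $|T|\le k$. Taking the expectation given $I'=(I_j')$ replaces each factor, which has variance $3/16$, by $(I_j'-1/2)/2$, which has variance $1/16$. The products remain orthogonal, so
$$\|B\|\le3^{k/2}\|E(B|I')\|.\tag{14}$$

*Step 2: linking successive components.* Fix $I'$ as well. Put $J=\{j:I_j'=1\}$, $\zeta_j=2I_j''-1$ and $\zeta_T=\prod_{j\in T}\zeta_j$.

If $\psi$ vanishes outside $O$, then $\psi(Z_j)=I_j\psi(Z_j^+)$. Every set $S$ in the definition of $W_j$ contains $j$. Thus, on $\{I_j=1\}$, $W_j$ has degree at most $k-1$ in the other variables. There are therefore numbers $c_{j,T}$, not depending on $\psi$ and equal to zero for $|T|\ge k$, such that
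$$A(\psi)=\sum_{j\in J}(1+\zeta_j)\,\psi(Z_j^+)\sum_{T\subset J\setminus\{j\}}c_{j,T}\,\zeta_T.$$
In particular $E(B|I')=\sum_{j\in J}c_{j,\emptyset}\chi_k(Z_j^+)$. With $u_j=Z_j^+-z$, the coefficient of $\zeta_T$ in $V_m$ is
$$V_m[T]=\sum_{j\in T}c_{j,T\setminus\{j\}}\,\chi_m(Z_j^+)\,u_j+\sum_{j\in J\setminus T}c_{j,T}\,\chi_m(Z_j^+)\,u_j.\tag{15}$$

Almost surely any $q$ of the $u_j$ are linearly independent. For a tuple $\mathbf j=(j_1,\dots,j_p)$ of distinct indices, $p\le k$, let $d(\mathbf j)$ be the distance of $u_{j_p}$ from the span of $u_{j_1},\dots,u_{j_{p-1}}$. There is a vector $h(\mathbf j)$ with
$$h(\mathbf j)\cdot u_{j_p}=1,\qquad h(\mathbf j)\cdot u_{j_m}=0\quad(m<p),\qquad|h(\mathbf j)|=1/d(\mathbf j).$$
Define recursively
$$\omega(j_1)=\chi_k(Z_{j_1}^+),\qquad\omega(\mathbf j,l)=\omega(\mathbf j)\,\chi_{k-p}(Z_l^+)\,h(\mathbf j)\cdot u_l.$$
Summing over tuples of $p$ distinct elements of $J$, put
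$$X_p=\sum_{\mathbf j}\omega(\mathbf j)\,c_{j_p,\{j_1,\dots,j_{p-1}\}}.$$
Then $X_1=E(B|I')$ and $X_{k+1}=0$.

If $\omega(\mathbf j)\ne0$, then $Z_{j_p}^+$ lies in the support of $\chi_{k-p+1}$, so $\chi_{k-p}(Z_{j_p}^+)=1$ by (12). Take $m=k-p$ and $T=\{j_1,\dots,j_p\}$ in (15), form the inner product with $\omega(\mathbf j)h(\mathbf j)$, and sum over $\mathbf j$. This gives
$$X_p+X_{p+1}=\sum_{\mathbf j}\omega(\mathbf j)\,h(\mathbf j)\cdot V_{k-p}[\{j_1,\dots,j_p\}],\qquad1\le p\le k.\tag{16}$$

Let $\Lambda_p=p!\sum\omega(\mathbf j)^2|h(\mathbf j)|^2$, where the sum now runs over all tuples of $p$ distinct indices, whether or not they lie in $J$. Then $\Lambda_p$ depends only on the $Z_j^+$. Each set $T$ occurs $p!$ times in (16). The Cauchy–Schwarz and Bessel inequalities therefore give
$$|X_p+X_{p+1}|^2\le\Lambda_p\,E\big(|V_{k-p}|^2\,\big|\,I'\big).$$
Since $X_1=\sum_{p=1}^k(-1)^{p-1}(X_p+X_{p+1})$, we obtain
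$$\|E(B|I')\|\le\sum_{p=1}^k\Lambda_p^{1/2}\,\|V_{k-p}\|.\tag{17}$$

*Step 3: the order of $\Lambda_p$.* The term $\omega(\mathbf j)^2|h(\mathbf j)|^2$ vanishes unless $|u_{j_m}|_\infty\le3b_{k-m+1}$ for all $m\le p$. It is bounded by
$$\frac1{|u_{j_1}|^2}\prod_{m=2}^p\frac{|u_{j_m}|^2}{d(j_1,\dots,j_m)^2}.$$
For a subspace $F$ of codimension at least three,
$$\int_{|u|_\infty\le3b}\operatorname{dist}(u,F)^{-2}du\le Cb^{q-2}.$$
The spans that occur have dimension at most $k-1\le q-3$. Integrate over $u_{j_p},\dots,u_{j_1}$ in this order, using $f^+\le4L$, and then apply (4):
$$E\Lambda_p\le Ca_k^{-2}\prod_{m=k-p+1}^kna_m^q=Ca_k^{-2}\Big(\frac{a_{k-p}}{a_k}\Big)^{2t}=Ca_k^{-2s}a_{k-p}^{2t}.$$
By Markov's inequality, with probability at least $1/2$ we have $\Lambda_p^{1/2}\le Ca_k^{-s}a_{k-p}^t$ for all $p\le k$. On that event, (13), (14) and (17) give
$$\|D\|\le Ca_k^{-s}R_*.\tag{18}$$

*Step 4: from norms to probabilities.* Fix values of the $Z_j^\pm$ for which (18) holds, and let $\psi$ attain $R_*$. The variable $R(\psi)$ is a polynomial of degree at most $2k$ in the fair signs $2I_j'-1$ and $2I_j''-1$. By (10), $|R(\psi)|\ge R_*/2$ with conditional probability at least $c_0=\frac9{16}9^{-2k}$.

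By Markov's inequality, $|D|>(2/c_0)^{1/2}\|D\|$ has conditional probability at most $c_0/2$. Hence $|R(\psi)|\ge ca_k^s|D|$ with conditional probability at least $c_0/2$. This implies $|e(\psi)|\ge ca_k^s$, also when $D=0$. Averaging over the $Z_j^\pm$ gives probability at least $c_0/4$. ∎

**The proof of Theorem 1:** (a) Let $g$ be the function in (11) with independent fair signs, independent of the design. When $D_i\ne0$, $e_i(g)$ is linear in these signs. Conditioning on all signs except that of a largest term shows that $|e_i(g)|\ge c_1\max_\psi|e_i(\psi)|$ with probability at least $1/2$.

By Lemma 1, (5) therefore holds on average over the signs, and hence for some choice of them. For the last assertion, the fraction of indices with $|e_i(g)|\ge ca_k^s$ lies in $[0,1]$ and has mean at least $c$. It is thus at least $c/2$ with probability at least $c/2$.

(b) Use the test functions at the single scale $b=\eta n^{-1/q}$. Given $Z_i=z$, let $\gamma$ be a nearest grid point. With probability at least $1-nL(6b)^q=3/4$, no other design point lies in the support of $\psi_{b,\gamma,0}$. In that case $|e_i(\psi_{b,\gamma,0})|\ge b^s$. Now argue as in (a).

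(c) Let $w_{ij}\ge0$ and $g\in H(2)$. Taylor's theorem gives
$$|e_i(g)|\le C\Big|\sum_jw_{ij}(Z_j-Z_i)\Big|+C\sum_jw_{ij}|Z_j-Z_i|^2.$$
The coordinates of the first sum are $e_i(z_1),\dots,e_i(z_q)$. The second sum equals $e_i(|z|^2)-2\sum_lZ_{i,l}\,e_i(z_l)$. Thus $|e_i(g)|\le C\max_p|e_i(p)|$, where $p$ ranges over the $q+1$ polynomials. Apply (a) or (b) with $s=2$. By a union bound, one of the polynomials satisfies (5) with a smaller $c$.

(d) The numerator of (7) is a sum over $(j_1,\dots,j_k)$ of linear combinations of $g(Z_{j_1}),\dots,g(Z_{j_k})$, with coefficients depending only on $Z_i,Z_{j_1},\dots,Z_{j_k}$. Since $T_m1=\hat f_m$, the coefficients add up to $\hat f_1\cdots\hat f_k$. So (7) has the form (3).

Condition on $Z_i=z$. For a function $G$ on $\min(a_m,1/2)\,Q$, let $[G]_m$ be the infimum of those $M$ for which
$$G(x)=\sum_{1\le|\alpha|<s}p_\alpha x^\alpha+\rho(x),\qquad|p_\alpha|\le Ma_m^{s-|\alpha|},\qquad|\rho(x)|\le M|x|^s.$$
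We claim that there are random variables $\Gamma_m$, not depending on $G$ and with bounded moments of every order, such that for $1\le m\le k$,
$$[T_mG]_m\le\Gamma_m[G]_{m-1},\qquad\Big|\frac1{n-1}\sum_{j\ne i}K_m(0,U_j)G(U_j)\Big|\le\Gamma_m\,a_m^s\,[G]_{m-1}.\tag{19}$$

To prove this, put $a=a_m$, $N=(n-1)a^q$ and $Y_j=U_j/a$. Suppose $[G]_{m-1}<M$. By (4), on $Q$ we can write
$$a^{-s}G(ay)=\sum_{1\le|\alpha|<s}\tilde p_\alpha y^\alpha+\tilde\rho(y),\qquad|\tilde p_\alpha|\le CMN^{1/2},\qquad|\tilde\rho(y)|\le M|y|^s.$$
In these coordinates, $T_m$ becomes
$$(T\phi)(y)=N^{-1}\sum_j\big\{K(y,Y_j)(\phi(y)-\phi(Y_j))+K(0,Y_j)\phi(Y_j)\big\}.$$

Consider the remainder first, and let $\nu=N^{-1}\#\{j:Y_j\in Q\}$. The function $T\tilde\rho$ is the sum of two terms. One is bounded by $C\nu M|y|^s$. The other is a polynomial of bounded degree that vanishes at zero and has coefficients bounded by $C\nu M$.

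Next, $T(y^\alpha)$ is a polynomial of bounded degree that vanishes at zero. Its expectation is
$$\int_Q\big\{K(y,u)(y^\alpha-u^\alpha)+K(0,u)u^\alpha\big\}f(z+a\sigma u)\,du.$$
Write $f(z+a\sigma u)=F(u)+O(a^t)$, where $F$ is a polynomial of degree less than $t$. The kernel $K$ reproduces both $F$ and $u^\alpha F$. The contribution of $F$ is therefore $y^\alpha F(y)-y^\alpha F(y)+0=0$.

It follows that the coefficients of $T(y^\alpha)$ have means $O(a^t)$, and $a^t\le(a/a_{m-1})^t\le N^{-1/2}$ by (4). Each coefficient is $N^{-1}$ times a sum of independent bounded variables, each of which is nonzero with probability at most $La^q$. By Rosenthal's inequality, every $L^p$ norm of the coefficient is $O(N^{-1/2})$, and every moment of $\nu$ is bounded.

The factor $N^{-1/2}$ cancels the factor $N^{1/2}$ in the bound for $\tilde p_\alpha$. Monomials of degree at least $s$ are $O(|y|^s)$ on $Q$ and can be moved into the remainder. This proves the first inequality in (19). The second follows in the same way, because $\int_QK(0,u)u^\alpha F(u)\,du=0$.

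The inequalities (19) hold for all $G$ simultaneously, so they can be iterated. For $g\in H(s)$ and $G(x)=g(z+\sigma x)$, Taylor's theorem gives $[G-G(0)]_0\le C$. Hence
$$\sup_{g\in H(s)}|e_i(g)|\le\frac{Ca_k^s\,\Gamma_1\cdots\Gamma_k}{|\hat f_1\cdots\hat f_k|},\tag{20}$$
and $E(\Gamma_1\cdots\Gamma_k)^2\le C$ by Hölder's inequality.

Finally, $E(\hat f_m|Z_i=z)=f(z)+O(a_m^t)$ and $na_m^q\ge n^{r^k}$. By Bernstein's inequality and a union bound, with probability tending to one,
$$\hat f_m\ge\frac1{2L}\quad\text{and}\quad\#\{j:|Z_j-Z_i|_\infty\le a_m\}\le Cna_m^q\quad\text{for all }i\text{ and }1\le m\le k.\tag{21}$$
Square (20), average over $i$, and apply Markov's inequality on the event (21). ∎

**Lemma 2.** *Let the errors be Gaussian and $\hat\beta$ regular, with $E$ as in R1. Let $0<\delta_n\le1$. Suppose that bounded functions $g_n$ satisfy, along a subsequence,*
$$\frac1n\sum_iP\big(Z_i\in E,\ |e_i(g_n)|\ge c\,\delta_n\big)\ge c.$$
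*Then, with $\xi=g=g_n$, there is $c'>0$ such that $P(\hat\beta-\beta\ge c'\delta_n^2)\ge c'$ for all large $n$ in the subsequence. If also $\sqrt n\,\delta_n^2\ge1$, then with $\xi=g_n$ the laws of $\sqrt n(\hat\beta-\beta)$ under $g=0$ and $g=g_n$ do not converge to a common limit.*

**The proof of Lemma 2:** Let $w=(w_{ij})$, with zero diagonal and with zero rows where $D_i=0$. Put $\Omega=I-w$ and $M=\Omega'\operatorname{diag}(\tau_i)\Omega$. Write $\mathbf g=(g_n(Z_i))_i$, so that $x=\mathbf g+v$.

By R1, with probability tending to one some $\tau_i$ is positive, and then $x'Mx>0$ almost surely. On this event define
$$\Delta_0=\frac{x'M\epsilon}{x'Mx},\qquad\Delta_1=\frac{\mathbf g'M\mathbf g+v'M\mathbf g}{x'Mx},$$
and set both to zero otherwise. On the same event, $\hat\beta-\beta$ equals $\Delta_0$ under $g=0$ and $\Delta_0+\Delta_1$ under $g=g_n$.

By the hypothesis and R1, the expected fraction of indices with $\tau_i\ge\tau$ and $|e_i(g_n)|\ge c\delta_n$ is bounded away from zero along the subsequence. So for some $c_2>0$,
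$$P\big(\mathbf g'M\mathbf g\ge c_2n\delta_n^2\big)\ge c_2.$$
Given the design, $v'M\mathbf g\ge0$ with probability at least $1/2$. Also, by R2,
$$E(v'Mv|Z_1,\dots,Z_n)=\sum_i\tau_i\Big(1+\sum_jw_{ij}^2\Big)=O_p(n).$$
Hence $P(v'Mv>Cn)\le c_2/4$ for large $C$. Since $x'Mx\le2\mathbf g'M\mathbf g+2v'Mv$, with probability at least $c_2/4$ we have
$$\Delta_1\ge\frac{\mathbf g'M\mathbf g}{2\mathbf g'M\mathbf g+2Cn}\ge c\,\delta_n^2.\tag{22}$$
Given the design and $v$, the value of $\Delta_1$ is fixed and $\sqrt n\Delta_0$ is $N(0,\varsigma_n^2)$ for some $\varsigma_n$. So $\Delta_0\ge0$ with conditional probability at least $1/2$, which proves the first assertion.

Suppose now that $\sqrt n\Delta_0$ and $\sqrt n(\Delta_0+\Delta_1)$ have the same limit law. Tightness of the first gives $\varsigma_n=O_p(1)$. Comparing real parts of characteristic functions gives, for every $\lambda$,
$$E\Big[e^{-\lambda^2\varsigma_n^2/2}\big(1-\cos(\lambda\sqrt n\Delta_1)\big)\Big]\to0.$$
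Integrating over $\lambda\in[0,1]$, and reading $\sin(0)/0$ as one, we get
$$E\Big[e^{-\varsigma_n^2/2}\Big(1-\frac{\sin(\sqrt n\Delta_1)}{\sqrt n\Delta_1}\Big)\Big]\to0.$$
Thus $\sqrt n\Delta_1=o_p(1)$. This contradicts (22) when $\sqrt n\delta_n^2\ge1$. ∎

**The proof of Theorem 2:** Apply Theorem 1(c) with the set $E$ of R1. One of the $q+1$ polynomials, say $p$, satisfies its conclusion for infinitely many $n$. Apply Lemma 2 with $g_n=p$.

In (a), $\delta_n=a_1^2=n^{-2/(q+2)}$. Then $\sqrt n\delta_n^2$ is at least one for $q\ge6$ and diverges for $q\ge7$. In (b), $\delta_n=n^{-2/q}$, and the corresponding conditions are $q\ge8$ and $q\ge9$. ∎

**The proof of Theorem 3:** (a) Work on the event (21), which depends only on the design. Put
$$\mathcal A_m|G|=(na_m^q)^{-1}\sum_{j\ne i:\,U_j\in a_mQ}|G(U_j)|.$$
Then $\mathcal A_m1\le C$, and (6) gives $|T_mG(x)|\le C|G(x)|+C\mathcal A_m|G|$. Iterating in (7) yields $|\hat g_i|\le C\sum_m\mathcal A_m|G|$ for every $G$. Therefore
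$$|w_{ij}|\le C\sum_{m=1}^k\frac{1\{|Z_j-Z_i|_\infty\le a_m\}}{na_m^q}.$$
The right side is symmetric in $i,j$ and has bounded row sums. So the operator and Frobenius norms of $w$ satisfy
$$\|w\|_{op}\le C,\qquad\|w\|_F^2\le\frac{Cn}{na_k^q}=o(n).$$
All $\tau_i$ equal one on (21), so the estimator is regular. With $\Omega=I-w$ we also have $\|\Omega'\Omega-I\|_F^2=o(n)$.

Let $\mathbf g$ and $\boldsymbol\xi$ be the vectors of values of $g_n$ and $\xi_n$ at the design points. Then
$$\hat\beta-\beta=\frac{(\boldsymbol\xi+v)'\Omega'\Omega(\mathbf g+\epsilon)}{|\Omega(\boldsymbol\xi+v)|^2}.$$
By Theorem 1(d) and (9), $|\Omega\mathbf g|^2$ and $|\Omega\boldsymbol\xi|^2$ are $o_p(\sqrt n)$. Hence so is $\boldsymbol\xi'\Omega'\Omega\mathbf g$.

Given the design, the terms $\boldsymbol\xi'\Omega'\Omega\epsilon$, $v'\Omega'\Omega\mathbf g$ and $v'(\Omega'\Omega-I)\epsilon$ have second moments at most $C|\Omega\boldsymbol\xi|^2$, $C|\Omega\mathbf g|^2$ and $C\|\Omega'\Omega-I\|_F^2$, respectively. Each term is therefore $o_p(\sqrt n)$. Finally,
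$$|\Omega(\boldsymbol\xi+v)-v|\le|\Omega\boldsymbol\xi|+|wv|=o_p(\sqrt n).$$
Consequently
$$\sqrt n(\hat\beta-\beta)=\frac{n^{-1/2}\sum_iv_i\epsilon_i}{Ev^2}+o_p(1),$$
and the central limit theorem applies.

(b) If $k\le q-2$, apply Theorem 1(a) and Lemma 2 with $\delta_n=a_k^s$. The failure of (9) means that $\sqrt n\delta_n^2\ge1$.

Now let $k\ge q-1$ and let $4s$ be an integer. We show that $q<4s$ would imply (9). If $q<2s+2$, then
$$4s(1-r^k)\ge4s(1-r)=\frac{4sq}{q+2s-2}>q.$$
If $2s+2\le q<4s$, then $r<1/2$ and $4s\le2q-4\le2^{q-1}$. So $4sr^k<1$, and $4s(1-r^k)>4s-1\ge q$.

Since (9) fails, we must have $q\ge4s$. Apply Theorem 1(b) and Lemma 2 with $\delta_n=n^{-s/q}$. ∎
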